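# The Storage Cost of Asymptotically Optimal Bayesian Classification of Two-State Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The approximate Bayesian rule of Merhav and Ephraim attains the optimal conditional error exponent for every training set, but it consults the training data each time a test sequence arrives. We determine how much of these data must be kept. The sources are two-state Gaussian hidden Markov models in $\mathbf R^d$ with identity covariance, bounded means, and arbitrary transition probabilities. The training sequences have bounded power and the same length as the test sequence. With two classes, $\epsilon^{-2d/(d+3)}$ bits are necessary and sufficient, up to logarithmic factors, to come within $\epsilon$ of the optimal exponent for every training set. The lower bound holds for all training methods and decision rules. It is proved by constructing training sets on which the approximate Bayesian rule has exponent at least $2\epsilon$, while any classifier with too little storage has exponent at most $\epsilon^2$ on one of them.**

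## I. Introduction

A classifier for sources that are known only through training sequences usually reduces those sequences to a few model parameters and then discards them. The asymptotically optimal classifier of Merhav and Ephraim [1] does not. In this paper we ask how far its storage can be reduced without giving up its guarantee.

Consider $M$ equally likely sources whose parameters are drawn independently from a prior $\beta_n$ on a finite grid $\Lambda_n$. Let $Y=(y_1,\dots,y_M)$ consist of one training sequence from each source, and let $x$ be a test sequence of length $n$ from one of them. All sequences are independent given the parameters. The predictive density of a source with training sequence $y$ is

$$p(x|y)=\sum_{\lambda\in\Lambda_n}\beta_n(\lambda|y)\,p(x|\lambda),\qquad \beta_n(\lambda|y)\propto\beta_n(\lambda)\,p(y|\lambda).\tag{1.1}$$

A decision rule $\Omega=(\Omega_1,\dots,\Omega_M)$ has conditional error probability

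$$P_\Omega(e|Y)=\frac1M\sum_{i=1}^M\int_{\Omega_i^c}p(x|y_i)\,dx.\tag{1.2}$$

This is smallest for the Bayesian rule $\Omega^*$ of Nádas [2], which maximizes $p(x|y_i)$ over $i$. The approximate Bayesian (AB) rule $\Omega'$ of [1] maximizes

$$q(x|y_i)=\frac{\max_{\lambda\in\Lambda_n}p(x|\lambda)\,p(y_i|\lambda)}{\max_{\lambda\in\Lambda_n}p(y_i|\lambda)}.\tag{1.3}$$

Its analysis rests on two facts [1, (2.7)–(2.13)]. First, if $\beta_n\ge e^{-n\eta_n}$ on the grid, then $q(x|y)$ is within a factor $e^{n\eta_n}$ of $p(x|y)$. Second, a rule $\Omega$ that maximizes scores lying within a factor $e^{n\zeta}$ of the predictive densities satisfies

$$P_\Omega(e|Y)\le e^{2n\zeta}P_{\Omega^*}(e|Y).\tag{1.4}$$

Thus, when $\eta_n\to0$, the AB rule has the optimal exponent for every $Y$.

We define a *$B$-bit classifier* as a map that assigns to each training set $Y$ one of at most $2^B$ decision rules. The map and the rules are otherwise arbitrary, and may depend on $n$ and the prior. A plug-in rule with finite-precision parameters is an example, whether it is trained by maximum likelihood or discriminatively. For $M=2$, let $B(\epsilon)$ be the least $B$ for which a sequence of $B$-bit classifiers achieves

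$$\limsup_{n\to\infty}\ \sup_Y\ \frac1n\log\frac{P_{\Omega(Y)}(e|Y)}{P_{\Omega^*}(e|Y)}\le\epsilon,\tag{1.5}$$

where $Y$ ranges over pairs of sequences of length $n$ and bounded power.

For memoryless Gaussian sources with bounded means and known covariance, it is enough to store the sample means, so $B(\epsilon)=O(\log(1/\epsilon))$. We show that adding a second hidden state, under assumptions A1–A4 below, changes this to

$$B(\epsilon)=\epsilon^{-2d/(d+3)}\,[\log(1/\epsilon)]^{O(1)},\tag{1.6}$$

where $d$ is the dimension of an observation.

The work of Ziv [3], Gutman [4], and Zhou, Tan, and Motani [5] on classification from training sequences places no limit on storage. Wyner and Ziv [6] studied finite memory in a nonparametric problem with a different criterion. Hayashi and Tan [7] showed that approximate sufficient statistics for regular memoryless families need only order $\log n$ bits. Their criterion is an average under the model, rather than an error exponent for each training set.

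The closest result is due to Li, Lin, and Woodruff [8], who built on the theory of zonoid approximation [9], [10]. They proved that about $\epsilon^{-2d/(d+3)}$ bits are necessary and sufficient to report, with accuracy $\epsilon$, the average distance from a point set in $\mathbf R^d$ to every hyperplane. The exponent in (1.6) has the same origin, and our use of spherical harmonics follows [8], [9]. However, neither half of (1.6) follows from [8].

For the lower bound, the difficulty is that a classifier need not report the likelihood. It needs to know it only near the parameters that dominate the error probability. We construct training sequences for which a large number of separated parameters dominate simultaneously. For the upper bound, the difficulty is that a hidden Markov log-likelihood is not a sum of functions of single observations, and the chain may mix arbitrarily slowly. We show that the interaction between two adjacent segments of data nevertheless has a polylogarithmic description.

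Section II contains the lower bound and Section III the matching classifier. Section IV discusses consequences and limitations, and Section V concludes. Three lemmas are proved in the Appendix.

## II. A Lower Bound on Storage

We work under the following assumptions.

A1) The hidden states $s_t\in\{+1,-1\}$ form a Markov chain with a uniform initial state, which leaves state $s$ with probability $a_s\in[0,1]$. Given the states, the observations are independent with laws $N(\mu_{s_t},I_d)$, where $d\ge1$ and $|\mu_\pm|\le1$. The parameter is $\lambda=(a_+,a_-,\mu_+,\mu_-)$.

A2) The grid $\Lambda_n$ consists of the parameters whose coordinates are multiples of $1/n$.

A3) The prior satisfies $\beta_n(\lambda)\ge e^{-n\eta_n}$ on $\Lambda_n$, where $\eta_n\to0$.

A4) Each training sequence has length $n$ and satisfies $\sum_t|y_t|^2\le\Gamma n$, where $\Gamma>0$ is fixed.

Logarithms are natural. The letters $c$, $C$, and $\epsilon_0$ denote positive constants that depend only on $d$ and $\Gamma$ and may change from line to line.

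*Theorem 1:* Assume A1–A4 and $M=2$. Let $0<\epsilon\le\epsilon_0$, $n\ge\epsilon^{-C}$, and $\eta_n\le\epsilon^3$. There is a finite set $\mathcal T$ of training pairs with the following properties.

a) For every $Y\in\mathcal T$,

$$P_{\Omega^*}(e|Y)\le P_{\Omega'}(e|Y)\le e^{-2\epsilon n}.$$

b) For every $B$-bit classifier with

$$B\le c\,[\epsilon\log^5(1/\epsilon)]^{-2d/(d+3)},$$

there is a $Y\in\mathcal T$ such that $P_{\Omega(Y)}(e|Y)\ge e^{-\epsilon^2n}$.

The idea is as follows. Fitting a two-state model to a sequence of long constant runs amounts to designing a two-level vector quantizer for the values of the runs. If those values follow Student's law with two degrees of freedom, then every hyperplane yields an equally good quantizer. (In one dimension this is equivalent to a known characterization of that law [11].) The likelihood is then maximal on a $d$-dimensional surface. We perturb the law so as to raise many peaks of equal height on this surface, and divide the peaks between the two classes in an almost arbitrary way.

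*Proof of Theorem 1:* Choose a small $r>0$ so that

$$\ell=\log(1/r),\qquad \delta=r^{(d+3)/2}\ell^{-3},\qquad \epsilon=\delta/(7\ell^2).\tag{2.1}$$

Note that $\delta\le r^2\ell^{-3}$.

*Step 1: The laws of the run values.* Write points of $\mathbf R^{d+1}$ as $\xi=(\xi',\xi_0)$ with $\xi'\in\mathbf R^d$, and let $\omega$ be the uniform probability measure on the unit sphere $S^d$. Define

$$(Tf)(\xi)=\frac1\kappa\int|\langle w,\xi\rangle|\,f(w)\,d\omega(w),\qquad \kappa=\int|w_0|\,d\omega(w),$$

so that $T1=1$ on $S^d$.

Choose $\xi_1,\dots,\xi_K\in S^d$ within distance $1/4$ of a fixed point of the equator $\xi_0=0$, at mutual distances at least $4r$, with $cr^{-d}\le K\le Cr^{-d}$. Fix a smooth function $\psi:\mathbf R^{d+1}\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. Put

$$\psi_k(\xi)=\psi\Big(\frac{\xi-\xi_k}r\Big)+\psi\Big(\frac{-\xi-\xi_k}r\Big),\qquad g_k=\sqrt{1+2\delta|\xi'|^2\psi_k}-1.$$

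The supports of different $\psi_k$ are at least $2r$ apart. For $\sigma\in\{\pm1\}^K$, let $g_\sigma=1+\sum_k\sigma_kg_k$.

*Lemma 1:* For at least half of the vectors $\sigma$ there is a continuous even function $f_\sigma$ on $S^d$ with $Tf_\sigma=g_\sigma$ and $|f_\sigma-1|\le1/2$.

Call $\sigma$ *admissible* if it has this property and contains both signs. There are more than $2^{K-2}$ admissible vectors. If $\sigma$ is admissible, then so is $-\sigma$, with $f_{-\sigma}=2-f_\sigma$.

Let $\nu_\sigma$ be the image of the measure $\kappa^{-1}|w_0|f_\sigma\,d\omega$ under $w\mapsto u=w'/w_0$. For every nonzero $\xi\in\mathbf R^{d+1}$,

$$\int|\langle u,\xi'\rangle+\xi_0|\,d\nu_\sigma(u)=|\xi|\,g_\sigma(\xi/|\xi|).\tag{2.2}$$

Near $\xi=(0,1)$ the right side equals $|\xi|$. Evaluating and differentiating at this point shows that $\nu_\sigma$ is a probability measure with mean zero. The choice $f\equiv1$ gives the Student law $\nu_0$, with density proportional to $(1+|u|^2)^{-(d+2)/2}$. Therefore

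$$\tfrac12\nu_0\le\nu_\sigma\le\tfrac32\nu_0,\qquad \nu_\sigma(|u|>R)\le CR^{-2}.\tag{2.3}$$

*Step 2: The best pairs of means.* For $m=(m_+,m_-)$ define

$$\Phi_\sigma(m)=\int\max_{s}\Big[\langle u,m_s\rangle-\tfrac12|m_s|^2\Big]\,d\nu_\sigma(u).$$

Write $m_\pm=b\pm\rho v$ with $\rho\ge0$ and $|v|=1$, and set

$$\tau=\langle b,v\rangle,\qquad b_\perp=b-\tau v,\qquad \xi=\frac{(v,-\tau)}{\sqrt{1+\tau^2}}.$$

The maximum in the integrand equals $\langle u,b\rangle-\frac12|b|^2-\frac12\rho^2+\rho|\langle u,v\rangle-\tau|$. By (2.2), the mean of $|\langle u,v\rangle-\tau|$ is $h=\sqrt{1+\tau^2}\,g_\sigma(\xi)$. Completing the square gives

$$\Phi_\sigma(m)=\frac12+\frac{g_\sigma(\xi)^2-1}{2|\xi'|^2}-\frac12|b_\perp|^2-\frac12(\rho-h)^2.\tag{2.4}$$

The second term equals $\delta\psi_k(\xi)$ on the support of $\psi_k$ when $\sigma_k=1$, and it is nonpositive everywhere else. Hence $\max\Phi_\sigma=\frac12+\delta$. Whenever $\sigma_k=1$, this maximum is attained at the pair $m^k$ given by

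$$\xi=\xi_k,\qquad b_\perp=0,\qquad \rho=\sqrt{1+\tau^2+2\delta}.$$

This pair does not depend on $\sigma$, and $|m^k_\pm|\le2$.

Suppose now that $\Phi_\sigma(m)>\frac12$. By (2.4), $\xi\in\operatorname{supp}\psi_k$ for some $k$ with $\sigma_k=1$. Moreover, $|\tau|\le1$, $\rho\ge\frac12$, and $m_\pm$ is within $C\sqrt\delta\le r/8$ of

$$\big(\tau\pm\sqrt{1+\tau^2}\big)v=\chi(\pm\xi),\qquad\text{where }\chi(\xi)=\frac{\xi'}{1+\xi_0}.$$

The map $\chi$ is stereographic projection, which shrinks distances by a factor of at most two. Setting $U_\sigma=\bigcup_{k:\sigma_k=1}\chi(\operatorname{supp}\psi_k)$, we conclude that

$$\operatorname{dist}(m_\pm,U_\sigma)\le r/8,\qquad \operatorname{dist}(U_\sigma,U_{-\sigma})\ge r.\tag{2.5}$$

*Step 3: The training sequences and their posteriors.* Move the mass of $\nu_\sigma$ outside radius $C\delta^{-3}$ to the origin. Round the remaining points toward the origin, to a lattice of spacing $c\delta^3$. Then round the masses down to multiples of $1/N$, placing the remainder at the origin. By (2.3), for a suitable $N\le\delta^{-C}$ this produces points $u_1,\dots,u_N$, with repetitions, such that

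- the average of any 1-Lipschitz function over the $u_j$ is within $\delta^3$ of its $\nu_\sigma$-mean;
- $N^{-1}\sum_j|u_j|^2\le C\ell$.

Let $y_\sigma$ consist of $N$ runs whose lengths differ by at most one, the $j$th having the constant value $u_j/\ell$. Its power is at most $C/\ell\le\Gamma$. Define

$$Y_\sigma=(y_\sigma,y_{-\sigma}),\qquad \mathcal T=\{Y_\sigma:\sigma\text{ admissible}\}.$$

Let $p_0$ be the density of standard white Gaussian noise. For any sequence $y$ put

$$F_y(\lambda)=\frac1n\log\frac{p(y|\lambda)}{p_0(y)}=\frac1n\log E\exp\sum_{t=1}^n\Big[\langle y_t,\mu_{s_t}\rangle-\tfrac12|\mu_{s_t}|^2\Big],\tag{2.6}$$

where the expectation is over the states. Write $F_\sigma$ for $F_{y_\sigma}$, and let $m_\pm=\ell\mu_\pm$. The integrand of $\Phi_\sigma(m)$ is $\ell$-Lipschitz in $u$. Bounding each term of (2.6) by its value in the better state gives, for $n\ge\epsilon^{-C}$,

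$$\ell^2F_\sigma(\lambda)\le\Phi_\sigma(m)+2\ell\delta^3.\tag{2.7}$$

Let $\lambda^k\in\Lambda_n$ have $a_\pm=1/n$ and means nearest to $m^k_\pm/\ell$. The sequence of better states switches at most $N$ times, so its probability is at least $cn^{-N}$. Hence, for $n\ge\epsilon^{-C}$ and $\sigma_k=1$,

$$\ell^2F_\sigma(\lambda^k)\ge\tfrac12+\delta-4\ell\delta^3.\tag{2.8}$$

Let $G_\sigma=\{\lambda\in\Lambda_n:\ell^2F_\sigma(\lambda)\ge\frac12+\frac\delta2\}$. From A3, (2.7), and (2.8),

$$\beta_n(\lambda^k|y_\sigma)\ge e^{-n(\eta_n+6\delta^3/\ell)}\ge4e^{-\epsilon^2n}\qquad\text{if }\sigma_k=1,\tag{2.9}$$

$$\beta_n(G_\sigma^c|y_\sigma)\le e^{n\eta_n-n(\delta/2-4\ell\delta^3)/\ell^2}\le e^{-7\epsilon n/3}.\tag{2.10}$$

Every $\lambda\in G_\sigma$ has $\Phi_\sigma(m)>\frac12$, so (2.5) applies to it. We claim that it also has $a_\pm\le C\delta$.

Since $|\tau|\le1$, (2.3) gives $\nu_\sigma(\langle u,v\rangle-\tau\ge2)\ge c$. A fraction at least $c$ of the runs therefore have $\langle u_j,v\rangle-\tau\ge1$. In these runs, state $+$ is better than state $-$ by at least $2\rho/\ell^2\ge\ell^{-2}$ per observation. The runs contain $cn$ disjoint pairs of consecutive times. Given the earlier states, the chain is in state $+$ at both times of a pair with probability at most $1-a_+$. Each pair thus multiplies our upper bound on the expectation in (2.6) by at most

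$$1-a_+\big(1-e^{-1/\ell^2}\big)\le e^{-a_+/(2\ell^2)}.$$

Consequently $\ell^2F_\sigma(\lambda)\le\frac12+\delta+2\ell\delta^3-ca_+$, which forces $a_+\le C\delta$. The argument for $a_-$ is the same.

*Step 4: The error probabilities.* To prove a), consider the following rule for $Y_\sigma$. Divide $x$ into blocks of length $n_1=\lceil512\,d\,\ell^2/r^2\rceil$. A block votes for class 1 if $\ell$ times its sample mean is closer to $U_\sigma$ than to $U_{-\sigma}$, and for class 2 otherwise. The majority decides.

Suppose that $x$ comes from a parameter in $G_\sigma$. Given the earlier blocks, a block contains a state change with probability at most $C\delta n_1\le C/\ell\le1/8$. By Markov's inequality, $\ell$ times its average noise has norm above $r/8$ with probability at most $1/8$. By (2.5), the block therefore votes correctly with conditional probability at least $3/4$. Hoeffding's inequality bounds the probability that the majority is wrong by

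$$e^{-\lfloor n/n_1\rfloor/8}\le e^{-cnr^2/\ell^2}\le e^{-7\epsilon n/3}.$$

The same holds for class 2. Together with (2.10), this gives $P_{\Omega^*}(e|Y_\sigma)\le2e^{-7\epsilon n/3}$. Now a) follows from (1.4) with $\zeta=\eta_n\le\epsilon^3$.

To prove b), let $B\le K-2$. Two distinct admissible vectors $\sigma,\sigma'$ must receive the same rule $\Omega$. After interchanging them if necessary, there is a $k$ with $\sigma_k=1$ and $\sigma'_k=-1$. Then (2.9) applies to $\lambda^k$ as the parameter of class 1 under $Y_\sigma$, and as the parameter of class 2 under $Y_{\sigma'}$. Hence

$$P_\Omega(e|Y_\sigma)+P_\Omega(e|Y_{\sigma'})\ge2e^{-\epsilon^2n}\Big[\int_{\Omega_2}p(x|\lambda^k)\,dx+\int_{\Omega_1}p(x|\lambda^k)\,dx\Big]=2e^{-\epsilon^2n}.$$

Finally, $K\ge cr^{-d}\ge c\,[\epsilon\log^5(1/\epsilon)]^{-2d/(d+3)}$ by (2.1). ∎

## III. A Classifier That Meets the Bound

*Theorem 2:* Assume A1–A4, $0<\epsilon\le\epsilon_0$, and $n\ge\epsilon^{-2}$. Each training sequence can be encoded, separately and without knowledge of the prior, in at most

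$$\epsilon^{-2d/(d+3)}\log^C(1/\epsilon)$$

bits, so that for every $M$ a rule $\Omega$ that uses only these encodings satisfies

$$P_\Omega(e|Y)\le e^{n(\epsilon+2\eta_n)}P_{\Omega^*}(e|Y)\qquad\text{for every }Y.$$

Theorems 1 and 2 together prove (1.6). Theorem 1 allows the two training sequences to be encoded jointly, so joint training can improve the worst-case storage by at most logarithmic factors.

*Proof of Theorem 2:* In this proof, and in Parts 2 and 3 of the Appendix, $\ell=\log(1/\epsilon)$ and $D=d+1$. A *description* of a function is a bit string from which a fixed decoder recovers the function to a stated uniform accuracy.

*Step 1: Reduction to the likelihood.* Let $\Lambda^\epsilon$ be the set of parameters with $a_\pm\in[\epsilon,1-\epsilon]$. We shall show that for $n\ge1/\epsilon$, the function $F_y$ of (2.6) has a description $\hat F_y$ of $\epsilon^{-2d/(d+3)}\ell^C$ bits with

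$$|\hat F_y-F_y|\le C\epsilon\ell^4\qquad\text{on }\Lambda^\epsilon.\tag{3.1}$$

To see that this suffices, move each $a_s$ to the nearest grid value in $[\epsilon,1-\epsilon]$. This multiplies each transition probability by at least $1-2\epsilon$, and hence each likelihood by at least $(1-2\epsilon)^n$. In (1.3) we may therefore restrict both maxima to $\Lambda_n\cap\Lambda^\epsilon$ and replace $p(y|\lambda)$ by $e^{n\hat F_y(\lambda)}$. The score changes by a factor of at most $e^{C\epsilon\ell^4n}$. The theorem then follows from (1.4), applied with $\epsilon/\ell^5$ in place of $\epsilon$.

*Step 2: A symmetric form.* On $\Lambda^\epsilon$, write the logarithm of the transition probability from $s$ to $s'$ as $\alpha_0+\alpha_1s+\alpha_2s'+Jss'$. All four coefficients are at most $\ell$ in absolute value. Put

$$z_t=(y_t,1),\qquad \theta=\Big(\frac{\mu_+-\mu_-}2,\ \alpha_1+\alpha_2-\frac{|\mu_+|^2-|\mu_-|^2}4\Big),\qquad \gamma=\tanh J.$$

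For a time interval $I$ define

$$L_I(\theta,J)=\log E\exp\sum_{t\in I}s_t\langle z_t,\theta\rangle,$$

where the states now form the stationary chain with transition probabilities $(1+\gamma ss')/2$. The function $L_I$ is convex in $\theta$, vanishes at $\theta=0$, and has Lipschitz constant at most $\sum_{t\in I}|z_t|$. With $L=L_{[1,n]}$, substitution in (2.6) gives

$$F_y(\lambda)=\Big\langle\bar y,\frac{\mu_++\mu_-}2\Big\rangle-\frac{|\mu_+|^2+|\mu_-|^2}4+\alpha_0+\log(2\cosh J)+\frac{L(\theta,J)}n+O\Big(\frac\ell n\Big).$$

The sample mean $\bar y$ is stored to accuracy $\epsilon$ in $C\ell$ bits. Replacing $z_t$ by $(-1)^tz_t$ reverses the sign of $J$, so at the price of doubling the description we may assume $J\ge0$. By A4, setting to zero every $z_t$ of norm above $1/\epsilon$ changes $L/n$ by at most $C\epsilon\ell$. It remains to describe $L/n$ when

$$|\theta|_\infty\le3\ell,\qquad 0\le J\le\ell,\qquad |z_t|\le1/\epsilon,\qquad \sum_t|z_t|\le Cn.$$

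This function has $d+2$ variables. We remove two of them by interpolation, using the following standard fact.

Suppose that a function on an interval is within $\zeta$ of a function that is holomorphic, and bounded by $\epsilon^{-3}$, on the concentric disk whose radius is three times the half-length of the interval. Then its values at $\lceil C\ell\rceil$ Chebyshev nodes, each known to within $\zeta$, determine it to within $C\ell(\zeta+\epsilon)$. Indeed, a Taylor polynomial of the interpolation degree is within $\epsilon$ of the holomorphic function, and the Lebesgue constant of the nodes is at most $C\ell$.

*Step 3: Interpolation in $J$.* Let $h_t=\langle z_t,\theta\rangle$. The forward recursion reads

$$L=\sum_t\big[\log\cosh h_t+\log(1+\gamma m_{t-1}\tanh h_t)\big],\qquad m_t=\frac{\gamma m_{t-1}+\tanh h_t}{1+\gamma m_{t-1}\tanh h_t},$$

with $m_0=0$. For real $\theta$ and complex $\gamma$ with $|\gamma|<1$, it keeps $|m_t|<1$. Also

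$$1-|\tanh J|^2=\frac{\cos(2\operatorname{Im}J)}{|\cosh J|^2}.$$

Hence $L/n$ is holomorphic in $J$, and bounded by $C\ell$, for $|\operatorname{Im}J|\le\frac12$ and $|\operatorname{Re}J|\le\ell+1$. It therefore suffices to describe $L/n$ to within $C\epsilon\ell^3$ at $C\ell^2$ prescribed values of $J\in[0,\ell]$. Fix one of them, and note that $1-\gamma\ge\epsilon^2$.

*Step 4: Local terms.* Let $I$ and $I'$ be adjacent intervals, and let $s,s'$ be the states on the two sides of their common boundary. The law of the chain on $I\cup I'$ has density $1+\gamma ss'$ relative to the product of its laws on $I$ and $I'$. Therefore

$$L_{I\cup I'}-L_I-L_{I'}=\log(1+\gamma mm'),\tag{3.2}$$

where $m$ is the posterior mean of $s$ computed from $I$ alone, and $m'$ is that of $s'$ computed from $I'$ alone. The quantity (3.2) is at most $2\ell$ in absolute value.

Cut the sequence into blocks whose common length is a power of two in $[1/\epsilon,2/\epsilon)$, padding the last block with $z_t=0$. Then bisect each block repeatedly. By (3.2),

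$$\frac Ln=H+O(\epsilon\ell),\qquad H=\frac1n\sum_jf_j.\tag{3.3}$$

Here the *local terms* $f_j$ are the functions $\log\cosh\langle z_t,\theta\rangle$ and the functions (3.2) that arise from the bisections. There are at most $Cn$ of them. Let $\Theta=[-6\ell,6\ell]^D$ and $A=10D\ell$.

*Lemma 2:* Every local term $f$ has the following properties.

a) On $\Theta$, it has a description of $\ell^C$ bits with accuracy $2\epsilon$.

b) For each $\theta_0\in\Theta$, there is a function of $\rho$, holomorphic and bounded by $\epsilon^{-2}$ on the disk $|\rho-1|\le1/(10A)$, that is within $\epsilon$ of $f(\rho\theta_0)$ at the real points of this disk.

Write $\theta=\rho\theta'$ with $|\theta'|_\infty=1$. For $\rho<\epsilon$ we have $|L|/n\le C\epsilon$. Divide $[\epsilon,3\ell]$ into $C\ell^2$ intervals, each with half-length at most $1/(30A)$ times its midpoint. By Lemma 2b, summed over the local terms, the interpolation fact applies to $\rho\mapsto H(\rho\theta')$ on each interval. It thus suffices to describe $H$ to within $C\epsilon\ell^2$ on the faces of $C\ell^3$ prescribed cubes $[-\rho,\rho]^D$.

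*Step 5: Sampling the local terms.* Each face has dimension $d$. Let $Q=[-1,1]^d$.

*Lemma 3:* Let $(\pi_j)$ be a probability vector, and let $g_j,g'_j$ be convex, 1-Lipschitz, and bounded by $C$ on $2Q$. Suppose that each $g_j-g'_j$ has a $b$-bit description with accuracy $2\epsilon$ on $2Q$. Then $\sum_j\pi_j(g_j-g'_j)$ has a description of $C\ell(b+\ell)\epsilon^{-2d/(d+3)}$ bits with accuracy $C\epsilon$ on $Q$.

Let $w_j$ be the sum of $\lceil1+|z_t|\rceil$ over the times involved in $f_j$. It is an integer of at most $C\ell$ bits, and $W=\sum_jw_j\le C\ell n$. Parametrize a face by $Q$, so that $2Q$ maps into $\Theta$. By (3.2) and the convexity of the $L_I$, each $f_j/(3\ell w_j)$ is a difference of two functions of the kind required in Lemma 3. By Lemma 2a we may take $b=\ell^C$.

Apply Lemma 3 with $\pi_j=w_j/W$, and store the factor $3\ell W/n\le C\ell^2$ to accuracy $\epsilon$. This describes $H$ on the face to within $C\epsilon\ell^2$. The total number of faces, over all the values of $J$ and $\rho$, is at most $C\ell^5$. This proves (3.1). ∎

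## IV. Discussion

Theorem 1 is nonasymptotic, so it also applies when the storage grows with $n$. Take the uniform prior, for which $\eta_n=O(n^{-1}\log n)$. By (1.4), the error probability of the AB rule is at most $|\Lambda_n|^2$ times the optimum, which is a polynomial factor. Now apply Theorem 1 with $\epsilon=(\log n)^{-3}$. Since $2d/(d+3)\ge1/2$, every two-class classifier with $O(\log n)$ bits satisfies

$$\sup_Y\frac{P_{\Omega(Y)}(e|Y)}{P_{\Omega'}(e|Y)}\ge\exp\frac n{(\log n)^3}\tag{4.1}$$

for all large $n$. This covers every plug-in rule with parameters in $\Lambda_n$, whatever the estimator. It also covers every rule based on a fixed number of training statistics of $O(\log n)$ bits each.

The exponent in (1.6) is $1/2$ for scalar observations and $1$ for $d=3$. It is $8/5$ for $d=12$, one of the cepstral dimensions used in [1], and it tends to $2$ as $d$ grows.

The lower bound concerns the guarantee proved in [1], which holds for every $Y$. The training sequences that we construct are not typical of any two-state source, and we claim no such bound for typical training data. The construction uses transition probabilities near zero and occasional large observations. The storage may be smaller if either is excluded. Theorem 2 bounds storage only, and we have not studied the computation needed for encoding.

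## V. Conclusions

For the two-state Gaussian hidden Markov sources of A1–A4, the optimality of the AB rule for every training set requires storing far more than a parameter estimate. With two classes, a loss of at most $\epsilon$ in the conditional error exponent costs $\epsilon^{-2d/(d+3)}$ bits, up to logarithmic factors. Separate encodings of the training sequences attain this cost. The exact exponent for three or more states, or for unknown covariances, is not determined here.

## Appendix

### 1. Proof of Lemma 1

The operator $T$ multiplies spherical harmonics of even degree $j$ by a number of absolute value at least $c(1+j)^{-(d+3)/2}$ [8, Lemma 2.1]. A harmonic $G_j$ of degree $j$ satisfies

$$\|G_j\|_\infty\le C(1+j)^{(d-1)/2}\|G_j\|_2,\qquad \|\nabla G_j\|_\infty\le j\|G_j\|_\infty,$$

by the addition theorem and by Bernstein's inequality on great circles. It is an eigenfunction of the spherical Laplacian $\Delta$ with eigenvalue $-j(j+d-1)$.

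Let $\alpha\in\mathbf R^K$ be a unit vector, and let $G=\sum_k\alpha_kg_k$ have harmonic components $G_j$. The $g_k$ are even and have disjoint supports of measure at most $Cr^d$. Their derivatives of any fixed order $i$ are $O(\delta r^{-i})$. Hence

$$\sum_j(1+rj)^{4d+8}\|G_j\|_2^2\le C\big(\|G\|_2^2+r^{4d+8}\|\Delta^{d+2}G\|_2^2\big)\le C\delta^2r^d.$$

By the Cauchy–Schwarz inequality, the series for $T^{-1}G$ converges uniformly, and

$$\|T^{-1}G\|_\infty\le C\sum_j(1+j)^{d+1}\|G_j\|_2\le C\delta r^{d/2}\Big[\sum_j\frac{(1+j)^{2d+2}}{(1+rj)^{4d+8}}\Big]^{1/2}\le C\delta r^{-(d+3)/2}=C\ell^{-3}.$$

With one more factor of $j$, the same calculation gives $\|\nabla T^{-1}G\|_\infty\le C/r$.

Put $f_k=T^{-1}g_k$. Since $\alpha$ was arbitrary, $\sum_kf_k(w)^2\le C\ell^{-6}$ at every point $w$. For independent random signs, Hoeffding's inequality yields

$$\Pr\Big\{\Big|\sum_k\sigma_kf_k(w)\Big|>\frac14\Big\}\le2e^{-c\ell^6}.$$

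The sum has Lipschitz constant at most $C\sqrt K/r$. A union bound over a net of $r^{-C}=e^{C\ell}$ points therefore shows that, with probability at least $1/2$, the sum is at most $1/2$ in absolute value everywhere. Take $f_\sigma=1+\sum_k\sigma_kf_k$. ∎

### 2. Proof of Lemma 2

We use analytic continuation of the filter, as in Han and Marcus [12], but we need estimates that remain useful for slowly mixing chains. The principle that memory is lost once the accumulated evidence exceeds the cost of a state change goes back to Imry and Ma [13]. Coding by local Taylor polynomials is due to Kolmogorov and Tikhomirov [14].

*Claim:* For each local term $f$ there is a list of at most $C\ell^2$ pairs $(\|\cdot\|,\tilde f)$, where each norm satisfies $|\theta|\le\|\theta\|\le\epsilon^{-2}|\theta|$, with the following property. Every $\theta_0\in\Theta$ can be assigned a pair such that $\|\theta_0\|\le2A$, the function $\tilde f$ is holomorphic and bounded by $\epsilon^{-2}$ on

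$$\big\{\theta\in\mathbf C^D:\ \|\operatorname{Re}\theta-\theta_0\|<1,\ \|\operatorname{Im}\theta\|<\tfrac14\big\},\tag{A.1}$$

and $|f-\tilde f|\le\epsilon$ at the real points of this set.

*The claim implies the lemma.* Part b) follows by taking $\tilde f(\rho\theta_0)$. For part a), take an Auerbach basis of each norm and round its coordinates to $C\ell$ bits. The rounded basis $e_1,\dots,e_D$ satisfies

$$\tfrac12|x|_\infty\le\Big\|\sum_ix_ie_i\Big\|\le2D|x|_\infty.$$

Tile the coordinates $x$ by cubes of side $1/(32D)$. At most $C\ell^D$ cubes contain a point $\theta_0$ assigned to the given pair. For each of them, the polydisk of radius $1/(16D)$ about its center lies in (A.1). By Cauchy's estimates, a Taylor polynomial of degree $C\ell$, with coefficients of $C\ell$ bits, is within $\epsilon$ of $\tilde f$ on the cube. It is thus within $2\epsilon$ of $f$ there. The bases, cubes, and polynomials form the required description.

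*The claim for $f=\log\cosh\langle z,\theta\rangle$.* Use the norms $\max(|\theta|,2^{-i}|\langle z,\theta\rangle|)$ for $0\le i\le C\ell$. Choose the least $i$ with $2^{-i}|\langle z,\theta_0\rangle|\le2A$. If $i=0$, take $\tilde f=f$. Otherwise $\langle z,\theta\rangle$ has constant sign and magnitude at least $A-1$ at the real points of (A.1), and we take $\tilde f=\pm\langle z,\theta\rangle-\log2$ with that sign.

*The claim for a term (3.2).* Number the vectors of $I$ as $z_1,\dots,z_k$, starting from the boundary with $I'$. Thus $k\le1/\epsilon$. With $h_j=\langle z_j,\theta\rangle$, the filter is

$$m=\tanh u_1,\qquad u_j=h_j+\varphi(u_{j+1}),\qquad u_k=h_k,$$

where $\varphi(u)=\operatorname{artanh}(\gamma\tanh u)$. For real $u$ we have $|\varphi(u)|\le J$. Writing $w=e^{-2J}$ and $x=e^{2u}$, we find

$$e^{2\varphi(u)}=\frac{x+w}{1+wx},\qquad \varphi'(u)=\frac{1-w^2}{(1+wx)(1+w/x)},\qquad e^{2(u-\varphi(u))}=\frac{1+wx}{1+w/x}.\tag{A.2}$$

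In particular, for real $u$,

$$0\le\varphi'(u)\le e^{-2|u-\varphi(u)|}.\tag{A.3}$$

Let $S(t)$, $0\le t\le k$, be the linear interpolation of the partial sums of the $h_j$. For $\tau\in[0,k]$, define the seminorm

$$V_\tau(\theta)=\max_{0\le t\le\tau}|S(t)|.$$

Let $m^\tau$ be the filter output when $S$ is stopped at $\tau$, that is, when $z_j$ is multiplied by $\min\{1,(\tau-j+1)_+\}$. We need three facts.

*(i) For real $\theta$, $|\gamma m-\gamma m^\tau|\le2e^{4J-2V_\tau(\theta)}$.*

The case $V=V_\tau(\theta)=0$ is trivial. By symmetry, suppose that $S(t^*)=V>0$, where $t^*\le\tau$ and $t^*\in(j-1,j]$. Then $h_j\ge0$. Hence $S(j-1)+u_j\ge V-J$ in both the original and the stopped recursion, and the two recursions share $h_1,\dots,h_{j-1}$.

Regard $\varphi(u_1)$ as a function of $u_j$. The recursion gives

$$\sum_{i\le j}[u_i-\varphi(u_i)]=S(j-1)+u_j-\varphi(u_1).$$

By (A.3) and the chain rule, the derivative of $\varphi(u_1)$ lies between $0$ and $e^{2J-2[S(j-1)+u_j]}$. The integral of this bound over the range $S(j-1)+u_j\ge V-J$ is $\frac12e^{4J-2V}$. Since $\gamma m=\tanh\varphi(u_1)$, fact (i) follows.

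*(ii) On the set $V_\tau(\operatorname{Im}\theta)<\frac14$, the function $m^\tau$ is holomorphic and $|m^\tau|<1$.*

By the first formula in (A.2), $\varphi$ is holomorphic for $|\operatorname{Im}u|<\pi/4$, and there $\operatorname{Im}\varphi(u)$ lies between $0$ and $\operatorname{Im}u$. In the stopped recursion, with $S$ also stopped, let $v_j=\operatorname{Im}[S(j-1)+u_j]$. Then $v_k=\operatorname{Im}S(k)$, and $v_j$ lies between $\operatorname{Im}S(j)$ and $v_{j+1}$. Backward induction gives $|v_j|<\frac14$ and $|\operatorname{Im}u_j|<\frac12<\frac\pi4$ for all $j$. This proves (ii).

*(iii) Let $\|\theta\|_\tau=\max(|\theta|,V_\tau(\theta))$. There is a sequence $0=\tau_0<\tau_1<\cdots$ of at most $C\ell$ points, ending at $k$, with $\|\cdot\|_{\tau_{i+1}}\le2\|\cdot\|_{\tau_i}$.*

The norms increase continuously with $\tau$. Choose each $\tau_{i+1}\le k$ as large as possible, and let $\mathcal B_i$ be the unit ball of $\|\cdot\|_{\tau_i}$. If $\tau_{i+1}<k$, some $\theta$ has $\|\theta\|_{\tau_i}=1$ and $\|\theta\|_{\tau_{i+1}}=2$. Then $\mathcal B_i$ contains the disjoint sets $\mathcal B_{i+1}$ and $\frac34\theta+\frac14\mathcal B_{i+1}$. The volume therefore drops by a factor of at least $1+4^{-D}$. Since $|\theta|\le\|\theta\|_\tau\le\epsilon^{-2}|\theta|$, this can happen at most $C\ell$ times, which proves (iii).

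Now let $\theta_0\in\Theta$, so that $|\theta_0|<A$. Let $\tau$ be the first $\tau_i$ with $\|\theta_0\|_{\tau_i}\ge A$, or $\tau=k$ if there is none. Then $\|\theta_0\|_\tau\le2A$. Moreover, either $m^\tau=m$ identically, or $V_\tau(\theta)\ge A-1$ whenever $\|\theta-\theta_0\|_\tau<1$.

Make the same choice $\tau'$ for $I'$. Take the maximum of the two norms, and put

$$\tilde f=\log\big(1+\gamma\,m^\tau\,(m')^{\tau'}\big).$$

There are at most $C\ell^2$ such pairs. By (ii), $\tilde f$ is holomorphic on (A.1) and bounded there by $2\ell+\pi/2$. By (i) and $1-\gamma\ge\epsilon^2$, at the real points of (A.1) we have

$$|f-\tilde f|\le4\epsilon^{-2}e^{4\ell-2(A-1)}\le\epsilon.$$

This proves the claim. ∎

### 3. Proof of Lemma 3

As in [8], [10], we store a coarse approximation and estimate the remainder by sampling. We use the theorem of Bronshtein and Ivanov [15]: a convex body of diameter at most $C$ in $\mathbf R^{d+1}$ is within Hausdorff distance $r^2$ of the convex hull of at most $Cr^{-d}$ of its points.

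Put $r=\epsilon^{2/(d+3)}$, so that $r^2\ge\epsilon$, and define

$$f_j=g_j-g'_j,\qquad f=\sum_j\pi_jf_j,\qquad G(x)=|x|^2+\sum_j\pi_j\big[g_j(x)+g'_j(x)\big].$$

Apply the theorem to the body $\{(x,t):x\in2Q,\ G(x)\le t\le\max_{2Q}G+1\}$. Round the resulting points $(v_i,t_i)$ to $C\ell$ bits, keeping $v_i\in2Q$ and $t_i\ge G(v_i)$. The Hausdorff distance remains at most $Cr^2$.

For $x\in Q$ and a sufficiently large constant $C'$, the point $(x,G(x)+C'r^2)$ is the center of a ball that lies in the body and whose radius exceeds this distance. The point therefore belongs to the convex hull of the $(v_i,t_i)$.

Let $\alpha_i(x)$ be convex weights that minimize $\sum_i\alpha_it_i$ subject to $\sum_i\alpha_iv_i=x$, with ties resolved by a fixed convention. For any function $g$, write

$$Rg(x)=\sum_i\alpha_i(x)g(v_i)-g(x).$$

We have shown that $RG\le Cr^2$ on $Q$. Since $Rg\ge0$ for convex $g$, it follows that

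$$\sum_i\alpha_i(x)|v_i-x|^2\le Cr^2,\qquad \sum_j\pi_j|Rf_j(x)|\le Cr^2.$$

The first inequality and the Lipschitz condition give $|Rf_j|\le Cr$. The second then gives $\sum_j\pi_j(Rf_j)^2\le Cr^3$.

Draw $k=\lceil C\ell r^3/\epsilon^2\rceil=\lceil C\ell r^{-d}\rceil$ indices independently from $\pi$. By Bernstein's inequality, the sample average of the $Rf_j(x)$ differs from $Rf(x)$ by more than $\epsilon$ with probability at most

$$2\exp\Big(-\frac{ck\epsilon^2}{r^3+r\epsilon}\Big)\le\epsilon^{d+1}.$$

Some sample is therefore accurate to within $\epsilon$ at all $C\epsilon^{-d}$ points of a fixed $\epsilon$-net of $Q$.

Store the points $(v_i,t_i)$, the values $f(v_i)$ to accuracy $\epsilon$, and the descriptions of the sampled $f_j$. On the net, the decoder uses the identity

$$f(x)=\sum_i\alpha_i(x)f(v_i)-Rf(x)$$

to recover $f$ to within $C\epsilon$. Elsewhere it uses the nearest net point, since $f$ is 2-Lipschitz. The total length is at most $C\ell(b+\ell)r^{-d}$ bits. ∎

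## References

[1] N. Merhav and Y. Ephraim, "A Bayesian classification approach with application to speech recognition," *IEEE Trans. Signal Processing*, vol. 39, 1991.

[2] A. Nádas, "Optimal solution of a training problem in speech recognition," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 33, pp. 326–329, 1985.

[3] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inform. Theory*, vol. 34, pp. 278–286, 1988.

[4] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inform. Theory*, vol. 35, pp. 401–408, 1989.

[5] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order asymptotically optimal statistical classification," *Information and Inference*, vol. 9, 2020; arXiv:1806.00739.

[6] A. D. Wyner and J. Ziv, "Classification with finite memory," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

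[7] M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," *IEEE Trans. Inform. Theory*, vol. 64, 2018; arXiv:1612.02542.

[8] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2023; arXiv:2211.07132.

[9] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[10] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[11] V. B. Nevzorov, N. Balakrishnan, and M. Ahsanullah, "Simple characterizations of Student's $t_2$-distribution," *The Statistician*, vol. 52, 2003.

[12] G. Han and B. Marcus, "Analyticity of entropy rate of hidden Markov chains," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[13] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

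[14] A. N. Kolmogorov and V. M. Tikhomirov, "$\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[15] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.
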